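\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\proj}{\mathrm{proj}_{\mathcal{Q}}}
\newcommand{\dis}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wn}[1]{\left|#1\right|_{\mathcal{A}}}

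\title{BinaryRelax Is Optimal: The Oracle Complexity Of Quantizing Pre-Trained Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many gradient evaluations it takes to convert pre-trained float weights into binary weights while preserving the loss. The loss is non-convex and $L$-smooth, and the direction of its gradient can be encoded in $O(m)$ bits, where $m$ is much smaller than the number $n$ of weights. This holds, for instance, when the layer gradients have low rank. For incoherent weights, or after a random rotation, we prove that BinaryRelax with slow continuation returns binary weights whose loss is within $\eps$ of the float loss after $O(Lm/\eps+L\sigma^2m^2/\eps^3)$ stochastic gradient steps, where $\sigma$ is the noise level. No convexity, basin or gradient domination hypothesis is used. We prove a matching lower bound for all algorithms, including those that see derivatives of every order. In contrast, any method that evaluates gradients only at quantized weights, such as BinaryConnect, needs exponentially many steps on a problem that BinaryRelax solves in a constant number of steps. Finally, we verify the hypotheses for deep residual networks with wide blocks, which BinaryRelax binarizes at a vanishing cost in population loss for every data distribution.
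\end{abstract}

\section{Introduction}\label{sec:intro}
A deep neural network (DNN) with binary weights is cheap to store and to run. Since training is expensive, such a network is usually obtained by converting a pre-trained float model. Given float weights $y^0\in\R^n$ and a loss $f$, the task is to find
\begin{equation}\label{eq:task}
x\in\Q:=\R_+\times\{\pm1\}^n \quad\mbox{such that}\quad f(x)\le f(y^0)+\eps .
\end{equation}
Here $\Q$ consists of the sign vectors multiplied by an adjustable scale. Every point of $\Q$ typically differs from $y^0$ by a constant fraction of $\|y^0\|$, so (\ref{eq:task}) is not a local problem.

The standard method is BinaryConnect \cite{bc}, also known as straight-through training:
\begin{equation}\label{eq:bc}
y^{k+1}=y^k-\gamma\nabla f_k(x^k),\qquad x^{k}=\proj(y^{k}),
\end{equation}
where $\nabla f_k$ is a mini-batch gradient. Yin, Zhang, Lyu, Osher, Qi and Xin \cite{br} proposed BinaryRelax, which replaces the projection by
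\begin{equation}\label{eq:br}
x^{k}=\frac{\lambda_k\,\proj(y^{k})+y^{k}}{\lambda_k+1}
\end{equation}
and increases $\lambda_k$ gradually. They observed better accuracy than with (\ref{eq:bc}), most clearly on large networks, and attributed it to the continuation avoiding bad local minima. Gradual schemes have since been used to convert language models to very low precision, where an abrupt switch has been reported to erase much of the pre-training \cite{hf,tu}. The theorem in \cite{br} does not explain this advantage. It concerns (\ref{eq:bc}) only, and its measure of criticality at a nonzero $x\in\Q$ is the derivative of $f$ along the line through $x$.

Later theory has addressed other questions. Li et al. \cite{li17} analyzed (\ref{eq:bc}) for convex losses. The works \cite{proxquant,dockhorn,parq} study quantized training through dual averaging and regularized objectives. Jeong et al. \cite{jxy} proved recovery of planted binary weights in a two-layer model, and Eamaz \cite{eamaz} compared straight-through training of wide networks from a random start with the best last layer on the initial features. Closest to (\ref{eq:task}) is the work of Li, Ma and Cui \cite{lmc}. They show that (\ref{eq:bc}) returns to a low-loss basin if the rounding error is smaller than the basin and the gradient outside it points inward. Post-training methods \cite{gptq,quip,discquant} work with a quadratic or linearized proxy of the loss, and \cite{discquant} also exploits low-dimensional gradients. A homotopy view of staged compression appears in \cite{flouro}, and guarantees for graduated optimization rest on local strong convexity along the path \cite{hazan}. To our knowledge, no earlier result solves (\ref{eq:task}) for a general class of non-convex landscapes, or separates relaxed from hard quantization in the number of gradients needed.

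In this paper, we settle the complexity of (\ref{eq:task}) for $L$-smooth losses whose gradient directions can be encoded in $O(m)$ bits, $m\ll n$. Plain rounding then costs $O(Lm)$ in loss. With $K$ exact gradients, and in the parameter ranges stated below, the picture is as follows.
\begin{itemize}
\item BinaryRelax loses only $O(Lm/K)$, whatever the shape of the landscape (Theorem \ref{thm:upper}).
\item No algorithm can guarantee better than $\Omega(Lm/K)$, even if it is given Hessians and all higher derivatives (Theorem \ref{thm:all}). The two bounds also match for stochastic gradients.
\item Any algorithm that evaluates gradients only on $\Q$ can be made to lose $\Omega(d)\cdot L$ for $e^{\Omega(d)}$ steps, where $d\asymp m/\log(en/m)$ (Theorem \ref{thm:hard}).
\end{itemize}

The remaining sections are arranged as follows. Section \ref{sec:alg} describes the algorithm and the class of losses. Section \ref{sec:conv} gives the convergence theorem and applies it to rotated weights and to residual networks. Section \ref{sec:lower} gives the lower bounds, and section \ref{sec:rem} concludes. The proofs are collected in the appendix.

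\subsection*{Notations}
$\|\cdot\|$ is the Euclidean (Frobenius) norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|_\op$ is the spectral norm. We set $\sign(0)=1$. The letters $C$ and $c$ denote large and small positive constants that may change from line to line; they are absolute unless stated otherwise. Throughout, $n\ge3$, $\log n\le m\le n$, and
$$
\nu:=\sqrt{m/n},\qquad \kappa:=2/\pi,\qquad \mu_0:=C\sqrt{\log(en/m)} .
$$

\section{BinaryRelax with Slow Continuation}\label{sec:alg}
As in \cite{br}, one scale is shared by all weights. The iteration is unchanged by a change of units, so we take the entries of $y^0$ to be of order one.

\subsection{Algorithm}
The exact binarization formula \cite{xnor} is
$$
\proj(y)=\frac{\|y\|_1}{n}\,\sign(y).
$$
We run (\ref{eq:br}) for $K$ steps with $\lambda_k=k/(K-k)$. Writing $\theta_k=k/K$, this reads
\begin{equation}\label{eq:alg}
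\begin{cases}
x^{k}=(1-\theta_k)\,y^{k}+\theta_k\,\proj(y^{k}),\\
y^{k+1}=y^k-\gamma\nabla f_k(x^k).
\end{cases}
\end{equation}
Thus $x^0=y^0$ is the float model, and the output is the last iterate $x^K\in\Q$. The only change from \cite{br} is the schedule, which there is geometric and starts at $\lambda_0=1$. A linear schedule is used in practice in \cite{hf}. Remark \ref{rem:sep} shows that starting near $\lambda=0$ matters.

\subsection{Gradients of low complexity}
Some structure is needed, since (\ref{eq:task}) has no solution for $f(x)=\|x-y^0\|^2$ and small $\eps$. We use a variant of the low-complexity gradient condition of Chatterjee and Dembo \cite{cd}.

\begin{definition}[Dictionary]
An \emph{$m$-dictionary} is a nonempty set $\A$ of at most $e^m$ vectors in the unit ball of $\R^n$. It is \emph{$\mu$-flat}, for $\mu\ge1$, if $\|a\|_\infty\le\mu/\sqrt n$ for all $a\in\A$. The vectors that it encodes form the set
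$$
\D:=\{ta+r:\ a\in\A,\ |t|\le1,\ \|r\|\le\nu\},
$$
and its \emph{weak norm} is
$$
\wn{v}:=\max_{z\in\D}\,\la z,v\ra=\max_{a\in\A}|\la a,v\ra|+\nu\|v\|\le2\|v\| .
$$
\end{definition}

We will ask that the direction of $\nabla f$ lie in $\D$. The algorithm does not need to know $\A$.

\begin{rem}\label{rem:rank}
If the gradients lie in a $d$-dimensional subspace, a net of its unit sphere is a dictionary with $m\le Cd\log n$. A fixed subspace is not required. In a fully-connected network with $l$ layers of size $M\times M$ and $N$ training samples, the gradient of each layer has rank at most $N$ at every point, and so does the mini-batch noise. The matrices of unit norm and rank at most $N$ have a $t$-net of size $(9/t)^{(2M+1)N}$ \cite[Lemma 3.1]{cp}. Hence one can take $m\le ClNM\log n$, while $n=lM^2$.
\end{rem}

\subsection{Why continuation helps}
We sketch the mechanism before stating the results. Each step of (\ref{eq:alg}) injects a fraction $1/K$ of the quantization error. That error has Euclidean norm of order $\sqrt n$, but weak norm of order $\sqrt m$ only. The injection therefore raises the loss by about $\|\nabla f\|\sqrt m/K$. The gradient step lowers it by about $\|\nabla f\|^2/L$. Whatever the size of the gradient, the net increase is $O(Lm/K^2)$, and the sum over $K$ steps is $O(Lm/K)$. The difficulty is that $\proj$ is discontinuous, and the sign flips caused by a step can be far longer than the step itself.

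\section{Convergence Analysis}\label{sec:conv}
\subsection{Preliminaries}
We work under the following assumptions.

\begin{assump}\label{a:smooth}
$f\ge0$, $\nabla f$ is $L$-Lipschitz, and $f(y^0)\le Lm$.
\end{assump}
\begin{assump}\label{a:dict}
For some $m$-dictionary $\A$ and some $\eta\ge0$, we have $\nabla f(x)\in(\|\nabla f(x)\|+\eta)\,\D$ for all $x$.
\end{assump}
\begin{assump}\label{a:noise}
Given the past, the noise $\zeta^k:=\nabla f_k(x^k)-\nabla f(x^k)$ has mean zero, and $\zeta^k\in t_k\D$ for a random $t_k\ge0$ with conditional second moment at most $\sigma^2$.
\end{assump}
\begin{assump}\label{a:init}
$\A$ is $\mu$-flat, and $y^0=\xi+u^0$, where $\xi\sim\mathcal N(0,I_n)$ is independent of $\A$ and $u^0\in\sqrt m\,\D$. Both $u^0$ and $f$ may depend on $\xi$ in any way.
\end{assump}

If the direction of the noise lies in $\D$, Assumption \ref{a:noise} is the usual variance bound. Assumption \ref{a:init} is an incoherence condition. It says that the gradients have no outlying entries, and that the float model is a random initialization plus a learned part of low complexity. Corollary \ref{cor:rot} removes it.

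The first lemma shows that the loss is smooth in the weak norm.

\begin{lemma}[Weak descent lemma]\label{lem:weak}
Under Assumptions \ref{a:smooth} and \ref{a:dict}, for all $x,e\in\R^n$,
$$
f(x+e)\le f(x)+2\left(\|\nabla f(x)\|+\eta\right)\wn{e}+16L\wn{e}^2 .
$$
\end{lemma}

The second shows that, in the weak norm, the quantizer responds linearly to every displacement that training can produce. Uniform linearizations of the sign map are familiar in quantized compressed sensing \cite{pv,xj}. Here the error has to be much smaller than the fluctuation $\sqrt m$ of the signs themselves.

\begin{lemma}[Linear response]\label{lem:lin}
Let $\A$ be a $\mu$-flat $m$-dictionary and let $H\ge1$ be an integer with $n\ge\mu^6H^8m$. Put
$$
\mathcal U_H:=\Big\{\sum_{j=1}^H t_jz_j:\ z_j\in\D,\ t_j\ge0,\ \sum_{j=1}^H t_j\le\sqrt{Hm}\Big\}.
$$
With probability at least $1-Ce^{-m}$ over $\xi\sim\mathcal N(0,I_n)$, we have $\wn{\proj(\xi)-\xi}\le C\sqrt m$ and
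$$
\wn{\proj(\xi+u)-\proj(\xi)-\kappa u}\le \frac{C\sqrt m}{H}\qquad\mbox{for all }u\in\mathcal U_H .
$$
\end{lemma}

With $H=1$ and $\eta=0$, the two lemmata give $f(\proj(y^0))\le f(y^0)+CLm$ for plain rounding. The third lemma produces flat dictionaries.

\begin{lemma}[Flattening]\label{lem:flat}
There is an absolute constant $C_*\ge1$ with the following property. Let $\A$ be an $m$-dictionary with $C_*m\le n$, and let $O$ be a Haar orthogonal matrix. With probability at least $1-e^{-m}$, there is a $\mu_0$-flat $C_*m$-dictionary, determined by $\A$ and $O$, that encodes every vector of $O\D$.
\end{lemma}

\subsection{Main results}
\begin{theorem}\label{thm:upper}
Let $0<\eps\le Lm$ and $0<\delta<1$. Suppose Assumptions \ref{a:smooth}--\ref{a:init} hold with $\eta\le\eps/\sqrt m$. Let
\begin{equation}\label{eq:param}
K\ge60\left(\frac{Lm}{\eps}+\frac{L\sigma^2m^2}{\delta\,\eps^3}\right),\qquad \gamma=\frac{m}{\eps K},\qquad n\ge C\mu^6K^8m .
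\end{equation}
Then, with probability at least $1-3\delta-Ce^{-m}$, the iterates (\ref{eq:alg}) satisfy
$$
f(x^k)\le f(y^0)+C\eps\qquad\mbox{for all }0\le k\le K,
$$
and in particular this holds for the binary output $x^K$. The conclusion remains true if Assumptions \ref{a:smooth} and \ref{a:dict} hold only on a convex set that contains the ball of radius $C\sqrt m$ about each $x^k$.
\end{theorem}

For $\sigma=\eta=0$ and $K\ge60$, the choice $\eps=60Lm/K$ gives $\gamma=1/(60L)$ and
\begin{equation}\label{eq:rate}
f(x^K)\le f(y^0)+\frac{CLm}{K}.
\end{equation}
The admissible range of $K$ grows with $n/m$. This is consistent with the observation in \cite{br} that relaxation helps most on large networks.

Quantizing in a random basis is a known way to remove outliers \cite{quip}. It lets us treat deterministic weights and arbitrary dictionaries.

\begin{corollary}[Rotated weights]\label{cor:rot}
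Let $f$ and a fixed vector $y^0$ satisfy Assumptions \ref{a:smooth}--\ref{a:noise}, with $\|y^0\|^2=n$ and $\max_{a\in\A}|\la a,y^0\ra|\le\sqrt m$. Let $O$ be Haar orthogonal, and apply (\ref{eq:alg}) to $x\mapsto f(O^\top x)$ starting from $Oy^0$. Then Theorem \ref{thm:upper} holds with $\mu=\mu_0$, once $m$, $\eta$ and $\sigma$ in its hypotheses are multiplied by absolute constants.
\end{corollary}

In the setting of Remark \ref{rem:rank}, the condition on $y^0$ holds as soon as each layer has spectral norm $O(\sqrt M)$.

Next we give a class of deep networks for which no rotation is needed and every hypothesis can be verified. Fix a depth $l$ and a dimension $D$. For an input $h_0\in[-1,1]^D$, let
\begin{equation}\label{eq:net}
h_i=h_{i-1}+\frac1M A_i\tanh\Big(\frac1{\sqrt M}X_i\tanh(B_ih_{i-1})\Big),\qquad i=1,\dots,l .
\end{equation}
The thin matrices $A_i\in[-1,1]^{D\times M}$ and $B_i\in[-1,1]^{M\times D}$ are fixed, and may be binary. The $n=lM^2$ weights $x=(X_1,\dots,X_l)$ are trained and quantized together. The loss of a sample is any $C^2$ function of $h_l$ with values in $[0,1]$, whose gradient and Hessian have norm at most $1$. Let $f$ be the expected loss under an arbitrary distribution of samples. This is a feature-learning scaling \cite{yh}: a total learning rate of order $M$ can move the pre-activations by order one.

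\begin{corollary}[Residual networks]\label{cor:net}
There are $c,C>0$, depending only on $l$ and $D$, such that for all large $M$ there are $K\le M^{1/8}$ and $\gamma>0$ with the following property. Let $y^0$ be obtained from a standard Gaussian initialization by stochastic gradient descent on any samples, with nonnegative learning rates that sum to at most $M^{1+c}$. Then (\ref{eq:alg}), with one fresh sample per step, satisfies
$$
f(x^K)\le f(y^0)+CM^{-c}
$$
with probability at least $1-CM^{-c}$.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}
We consider adaptive randomized algorithms that know $y^0$ and all numerical parameters, and learn about $f$ and $\A$ only through an oracle. At a query $x$, the oracle draws a smooth function whose expectation agrees with $f$ near $x$. It returns the value and all derivatives of that function at $x$. The gradient plays the role of $\nabla f_k(x)$. When $\sigma=0$, our oracles return the exact derivatives of $f$.

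We call a random problem \emph{admissible} if $y^0\sim\mathcal N(0,I_n)$, $f(y^0)=0$, and Assumptions \ref{a:smooth}--\ref{a:init} hold with $\eta=0$ and $\mu=\mu_0$ outside an event of probability $e^{-cm}$. In such a problem the float model is a global minimizer.

\subsection{Methods with purely quantized weights}
\begin{theorem}\label{thm:hard}
Let $C\log n\le m\le cn$ and $d=\lfloor cm/\log(en/m)\rfloor$. There are an absolute constant $c_1>0$ and an admissible problem with $\sigma=0$, whose gradients lie in a $d$-dimensional subspace, with the following property. Suppose an algorithm makes at most $e^{d/24}$ queries, and that its queries and its output $x$ always lie in $\Q$. Then
$$
f(x)=f(y^0)+c_1Ld=\max f
$$
with probability at least $1-Ce^{-cd}$.
\end{theorem}

\begin{rem}\label{rem:sep}
Fix $\alpha\in(0,1)$ and let $m/n$ be a sufficiently small constant, depending on $\alpha$. By (\ref{eq:rate}), BinaryRelax reaches loss $\alpha\max f$ on this problem in $C\alpha^{-1}\log(en/m)$ steps, a number independent of $n$. Purely quantized methods stay at $\max f$ for $e^{\Omega(n)}$ steps. This covers BinaryConnect with any learning rates, momentum, adaptive steps, rescaling or stochastic rounding. The proof also applies to (\ref{eq:br}) with $\lambda_k\ge1$ for all $k$, so the start of the continuation cannot be skipped.
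\end{rem}

\subsection{Arbitrary methods}
\begin{theorem}\label{thm:all}
Let $0<\eps\le cLm$ and $\sigma\ge0$, and put
$$
K_*:=\frac{Lm}{\eps}+\frac{L\sigma^2m^2}{\eps^3}.
$$
Suppose $CK_*^2\log n\le m\le cn$. There is an admissible problem with the following property. Suppose an algorithm makes at most $cK_*$ queries, anywhere in $\R^n$, and outputs $x\in\Q$. Then $f(x)=f(y^0)+\eps$ with probability at least $9/10$.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:all}, applied to constant multiples of $\eps$, show that solving (\ref{eq:task}) with probability $2/3$ takes $\Theta(K_*)$ queries whenever $\eps\le cLm$ and
$$
CK_*^2\log n\le m\le \frac{n}{C\mu_0^6K_*^8}.
$$
BinaryRelax attains this complexity. Moreover, no rounding rule based on the Taylor expansion of $f$ at $y^0$ can guarantee an excess loss below $cLm$.

The proof adapts the hidden chain of Carmon et al. \cite{cdhs} and the coin-tossing oracle of Arjevani et al. \cite{acdfsw}, both designed for finding stationary points. We couple the chain to the distance from $y^0$. Moving toward $\Q$ then raises the loss unless the chain is discovered at the same pace.

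\section{Concluding Remarks}\label{sec:rem}
For smooth losses with gradients of low complexity, we showed that slow continuation carries a float model to a binary one with nearly the same loss. BinaryRelax does so with the optimal number of gradients, and methods confined to quantized weights can need exponentially many. This proves, in a precise form, the benefit of relaxation suggested in \cite{br}.

The results have limits. The condition $n\ge C\mu^6K^8m$ is far from practical sizes, and we do not expect its exponents to be sharp. The upper bound is proved for the binary projection, the linear schedule and smooth activations. The lower bounds are worst-case, and they do not cover methods that inspect the internal activations of a network.

\section*{Appendix: Technical proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the standard concentration, covering and random matrix bounds of \cite{hdp}. In particular, Bernstein's inequality is used in the following form: a sum of independent variables, each bounded by $B$ and with total variance at most $V$, is within $C(\sqrt{Vt}+Bt)$ of its mean with probability at least $1-2e^{-t}$. Also, a uniform unit vector $q\in\R^k$ satisfies $\Prob(|q_1|>t)\le2e^{-kt^2/2}$.

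\begin{proof}[Proof of Lemma \ref{lem:weak}]
Let $e\neq0$ and $h=4\wn{e}$, and put
$$
G:=\eta+\max\{\|\nabla f(x+te+b)\|:\ 0\le t\le1,\ \|b\|\le h\}.
$$
By Assumption \ref{a:dict} and integration along $e$, for all such $t$ and $b$,
\begin{equation}\label{eq:shift}
|f(x+te+b)-f(x+b)|\le G\wn{e}.
\end{equation}
Fix $t$, and let $b$ have length $h$ and point along $\nabla f(x+te)$. Using smoothness, then (\ref{eq:shift}) twice, then smoothness again,
\begin{align*}
h\|\nabla f(x+te)\|&\le f(x+te+b)-f(x+te)+Lh^2/2\\
&\le f(x+b)-f(x)+2G\wn{e}+Lh^2/2\ \le\ h\|\nabla f(x)\|+Gh/2+Lh^2 .
\end{align*}
Hence $\|\nabla f(x+te)\|\le\|\nabla f(x)\|+G/2+Lh$, and so $G\le\eta+\|\nabla f(x)\|+G/2+2Lh$. That is,
$$
G\le2(\|\nabla f(x)\|+\eta)+16L\wn{e}.
$$
Now apply (\ref{eq:shift}) with $t=1$ and $b=0$.
\end{proof}

\bigskip

\begin{proof}[Proof of Lemma \ref{lem:lin}]
The hypothesis says that $\nu\le\mu^{-3}H^{-4}$. Put
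$$
R=\sqrt{Hm},\qquad b=\mu\nu\sqrt H,\qquad h=\frac{\nu}{\mu H}.
$$
Since $m=\nu\sqrt{mn}$, we have
\begin{equation}\label{eq:hn}
mH\le\mu^2H^3m\le\frac{\sqrt{mn}}{\mu H}=hn .
\end{equation}

\emph{Step 1: a net.} Every $u\in\mathcal U_H$ has $\|u\|\le2R$. It is within $\nu R$ of a sum $\sum_{j\le H}\tau_ja_j$ with $a_j\in\A$ and $\sum|\tau_j|\le R$. Round each $\tau_j$ toward zero to a multiple of $\nu R/H$. This gives
$$
u=v+r,\qquad \|v\|\le R,\qquad\|v\|_\infty\le b,\qquad\|r\|\le2\nu R .
$$
Each rounded coefficient takes at most $2H/\nu+1\le3n\le e^{2m}$ values. So $v$ belongs to a fixed set $\mathcal V$ of size at most $e^{3mH}$.

\emph{Step 2: the good event.} With probability at least $1-Ce^{-m}$, the following hold.
\begin{itemize}
\item[(a)] $\wn{\xi}+\wn{\sign(\xi)}\le C\sqrt m$ and $\big|\|\xi\|_1/n-\sqrt\kappa\big|\le C\nu$. At most $Cn/H^2$ indices have $|\xi_i|\le H^{-2}$.
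\item[(b)] For each $v\in\mathcal V$, at most $Chn$ indices have $|\xi_i+v_i|\le h$.
\item[(c)] For each $a\in\A$ and $v\in\mathcal V$, $\ |\la a,\sign(\xi+v)-\sign(\xi)-\sqrt\kappa\,v\ra|\le C\sqrt m/H$.
\end{itemize}
Part (a) follows from sub-Gaussian tail bounds, a union bound over $\A$, and Bernstein's inequality with $m\le n/H^2$. In (b) each index has probability at most $h$, so Bernstein's inequality with $t=4mH$ and (\ref{eq:hn}) suffice.

For (c), the variables $a_i(\sign(\xi_i+v_i)-\sign(\xi_i))$ are independent and bounded by $2\mu/\sqrt n$. The $i$-th one is nonzero with probability at most $b/2$, so their total variance is at most $2b$. Since $|\E\,\sign(\xi_i+v_i)-\sqrt\kappa\,v_i|\le|v_i|^3$, the mean of their sum is within $b^2R$ of $\sqrt\kappa\la a,v\ra$. Bernstein's inequality with $t=5mH$ bounds the left side of (c), for all pairs at once, by
$$
C\Big(\sqrt{bmH}+\frac{\mu mH}{\sqrt n}+b^2R\Big)
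=C\sqrt m\left((\mu\nu)^{1/2}H^{3/4}+\mu\nu H+\mu^2\nu^2H^{3/2}\right)\le\frac{C\sqrt m}{H}.
$$

\emph{Step 3: from the net to $\mathcal U_H$.} The signs of $\xi_i+u_i$ and $\xi_i+v_i$ can differ only if $|\xi_i+v_i|\le h$ or $|r_i|>h$. The second case occurs at most $\|r\|^2/h^2\le4\mu^2H^3m$ times. By (b) and (\ref{eq:hn}), the signs differ in at most $Chn$ places. By flatness, this changes the inner product with any $a\in\A$ by at most $Chn\mu/\sqrt n=C\sqrt m/H$. Also $|\la a,r\ra|\le2\nu R\le2\sqrt m/H$.

It remains to bound the Euclidean part of the weak norm. By (a), the signs of $\xi+u$ and $\xi$ differ in at most $Cn/H^2+H^4\|u\|^2\le Cn/H^2$ places. Therefore
$$
\nu\|\sign(\xi+u)-\sign(\xi)\|+\nu\|u\|\le C\sqrt m/H .
$$
Together with (c), this proves
\begin{equation}\label{eq:sign}
\wn{\sign(\xi+u)-\sign(\xi)-\sqrt\kappa\,u}\le C\sqrt m/H .
\end{equation}

\emph{Step 4: the scale.} By (a), $\big|\|\xi+u\|_1/n-\sqrt\kappa\big|\le C\nu+\|u\|/\sqrt n\le C\nu\sqrt H$. By (a) and (\ref{eq:sign}), $\wn{\sign(\xi+u)}\le C\sqrt{Hm}$. Hence
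$$
\wn{\proj(\xi+u)-\sqrt\kappa\,\sign(\xi+u)}\le C\nu H\sqrt m\le C\sqrt m/H .
$$
This also holds for $u=0$. Both claims now follow from (a) and (\ref{eq:sign}).
\end{proof}

\bigskip

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Let $\mu=2\sqrt{\log(en/m)}$ and $\mathcal C=[-\mu/\sqrt n,\mu/\sqrt n]^n$. For a uniform unit vector $q$,
$$
\E\,\dis(q,\mathcal C)^2=n\,\E\,(|q_1|-\mu/\sqrt n)_+^2\le4e^{-\mu^2/2}\le\nu^2 .
$$
The distance is $1$-Lipschitz. By concentration on the sphere, it exceeds $C\nu$ with probability at most $e^{-2m}$. Shrinking $q$ does not increase the distance. So with probability at least $1-e^{-m}$, each $Oa$ with $a\in\A$ is within $C\nu$ of its projection onto $\mathcal C$. These projections lie in the unit ball. They form the required dictionary, with $C_*=(C+1)^2$.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We condition on $\A,\xi,u^0,f$ and assume the conclusion of Lemma \ref{lem:lin} with $H=C_3K$. The absolute integer $C_3$ is chosen below. Put $\beta=1-\kappa$ and
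$$
g^k=\nabla f(x^k),\qquad u^k=y^k-\xi,\qquad \alpha_k=1-\beta\theta_k\in[\kappa,1],
$$
$$
S_j=\sum_{k<j}g^k,\qquad W_j=\sum_{k<j}\zeta^k,\qquad E_j=\gamma\sum_{k<j}\|g^k\|^2,\qquad Z_j=-\gamma\sum_{k<j}\alpha_{k+1}\la g^k,\zeta^k\ra .
$$
From (\ref{eq:param}) and $\eps\le Lm$, we have
\begin{equation}\label{eq:num}
L\gamma\le\frac1{60},\qquad \frac{L\gamma^2K\sigma^2}{\delta}\le\eps,\qquad\frac{\gamma^2K\sigma^2}{\delta}\le m,\qquad\frac{\gamma\sigma^2}{\delta}\le\eps,\qquad\gamma K\eta\le\sqrt m .
\end{equation}

\emph{Step 1: the noise.} Note that $\|\zeta^k\|\le2t_k$. With probability at least $1-3\delta$, for all $j\le K$,
\begin{equation}\label{eq:noise}
\sum_{k<K}t_k^2\le\frac{K\sigma^2}{\delta},\qquad\|W_j\|^2\le\frac{4K\sigma^2}{\delta},\qquad Z_j\le\frac{E_j}{20}+\frac{80\gamma\sigma^2}{\delta}.
\end{equation}
This is trivial if $\sigma=0$. Otherwise the first two bounds are the inequalities of Markov and Doob. The third is the Dubins--Savage inequality \cite{ds}: a martingale $Z_j$ with $Z_0=0$ and accumulated conditional variance $V_j$ satisfies
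$$
\Prob(\exists j:\ Z_j\ge a+bV_j)\le\frac1{1+ab}\qquad(a,b>0).
$$
Here $V_j\le4\gamma\sigma^2E_j$, and we take $b=1/(80\gamma\sigma^2)$ and $a=1/(b\delta)$. The rest of the proof is deterministic.

\emph{Step 2: the induction.} We show that, for an absolute constant $C_1$,
\begin{equation}\label{eq:ind}
f(x^j)+\tfrac14E_j\le f(y^0)+C_1\eps,\qquad 0\le j\le K .
\end{equation}
This is clear for $j=0$. Suppose it holds for $j-1$. A step of length $\sqrt m$ from $x^{j-1}$ against the gradient, together with $f\ge0$, gives
$$
\|g^{j-1}\|\le f(x^{j-1})/\sqrt m+L\sqrt m/2\le(2+C_1)L\sqrt m .
$$
Hence $E_j=E_{j-1}+\gamma\|g^{j-1}\|^2\le C_2Lm$, where $C_2$ depends only on $C_1$.

For $k\le j$, the vector $u^k=u^0-\gamma S_k-\gamma W_k$ is a nonnegative combination of at most $2K+1$ elements of $\D$. By Cauchy--Schwarz, (\ref{eq:num}) and (\ref{eq:noise}), the coefficients sum to at most
$$
\sqrt m+\sqrt{\gamma KE_j}+\gamma K\eta+\gamma\Big(K\sum_{i<K}t_i^2\Big)^{1/2}\le(3+\sqrt{C_2})\sqrt{Km}.
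$$
So $u^k\in\mathcal U_H$ if $C_3\ge(3+\sqrt{C_2})^2$. By Lemma \ref{lem:lin} and $H\ge K$,
$$
w^k:=\proj(y^k)-\proj(\xi)-\kappa u^k\quad\mbox{satisfies}\quad\wn{w^k}\le C\sqrt m/K\qquad(k\le j).
$$
This constant, and those in Steps 3 and 4, do not depend on $C_1$, $C_2$ or $C_3$.

\emph{Step 3: one iteration.} We have $x^k=(1-\theta_k)\xi+\theta_k\proj(\xi)+\alpha_ku^k+\theta_kw^k$. Therefore $x^{k+1}-x^k=p^k+e^k$, where
\begin{align*}
p^k&=-\alpha_{k+1}\gamma(g^k+\zeta^k)+\frac{\beta\gamma}{K}S_k,\\
e^k&=\frac1K\left(\proj(\xi)-\xi-\beta u^0+\beta\gamma W_k\right)+\theta_{k+1}w^{k+1}-\theta_kw^k .
\end{align*}
Let $k<j$. Since $\|u^0\|\le2\sqrt m$ and $\gamma\|W_k\|\le2\sqrt m$, we have $\wn{e^k}\le C\sqrt m/K$. Apply the ordinary descent lemma to $p^k$, and then Lemma \ref{lem:weak} to $e^k$ at the point $x^k+p^k$:
\begin{align*}
f(x^{k+1})-f(x^k)&\le\la g^k,p^k\ra+\frac L2\|p^k\|^2+2\left(\|g^k\|+L\|p^k\|+\eta\right)\wn{e^k}+16L\wn{e^k}^2\\
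&\le\la g^k,p^k\ra+L\|p^k\|^2+\frac{\gamma}{20}\|g^k\|^2+2\eta\wn{e^k}+\Big(\frac{20}{\gamma}+18L\Big)\wn{e^k}^2 .
\end{align*}
The second line uses Young's inequality twice. Its last two terms are at most $C\eps/K$, because $\eta\sqrt m\le\eps$, $L\le1/\gamma$ and $m/(\gamma K)=\eps$.

\emph{Step 4: summation.} We have $\sum_{k<j}\la g^k,S_k\ra\le\frac12\|S_j\|^2$, and $\|S_k\|^2\le KE_j/\gamma$ for $k\le j$. With (\ref{eq:num}) and (\ref{eq:noise}), this gives
\begin{align*}
\sum_{k<j}\la g^k,p^k\ra&\le-\kappa E_j+Z_j+\frac\beta2E_j\le-\Big(\kappa-\frac\beta2-\frac1{20}\Big)E_j+80\eps,\\
L\sum_{k<j}\|p^k\|^2&\le6L\gamma E_j+\frac{12L\gamma^2K\sigma^2}{\delta}\le\frac{E_j}{10}+12\eps .
\end{align*}
Since $\kappa-\beta/2=3/\pi-1/2>0.45$, summing the bound of Step 3 over $k<j$ yields
$$
f(x^j)\le f(y^0)-\tfrac14E_j+C\eps .
$$
We take $C_1$ to be this last constant, and then fix $C_2$ and $C_3$. This proves (\ref{eq:ind}).

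Finally, the bounds above give $\|p^k\|\le C\sqrt m$, and
$$
x^k+p^k+te^k=(1-t)x^k+tx^{k+1}+(1-t)p^k .
$$
So Assumptions \ref{a:smooth} and \ref{a:dict} were used, here and inside Lemma \ref{lem:weak}, only within distance $C\sqrt m$ of the convex hull of the iterates. This proves the last claim.
\end{proof}

The proof conditions on everything that is determined before the run. If the assumptions hold only on an event of that kind, its failure probability is simply added.

\bigskip

\begin{proof}[Proof of Corollary \ref{cor:rot}]
Let $g\sim\mathcal N(0,I_n)$ and a Haar matrix $O_1$ be independent, and put $\tau=\sqrt n/\|g\|$. Let $T$ be the reflection that exchanges $y^0$ and $\tau g$. Then $O=O_1T$ is Haar, $\xi=O_1g$ is standard Gaussian and independent of $O_1$, and $Oy^0=\tau\xi$.

With probability at least $1-Ce^{-m}$, we have $\tau\in[1/2,2]$, $\|y^0-\tau g\|\ge\sqrt n$, and $|\la a,g\ra|\le2\sqrt m$ for all $a\in\A$. In that case
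$$
\|Ta-a\|=\frac{2|\la a,y^0-\tau g\ra|}{\|y^0-\tau g\|}\le10\nu .
$$
So $\A$, regarded as a $121m$-dictionary, encodes $T\D$. Apply Lemma \ref{lem:flat} to this dictionary and $O_1$. We obtain a $\mu_0$-flat $121C_*m$-dictionary that is independent of $\xi$ and encodes $O\D$.

Since $\proj$ is positively homogeneous, the iterates divided by $\tau$ are those of (\ref{eq:alg}) for $\tilde f(x)=\tau^{-2}f(\tau O^\top x)$, started at $\xi$ with the same $\gamma$. This problem satisfies Assumptions \ref{a:smooth}--\ref{a:init} with $u^0=0$ and parameters $L$, $121C_*m$, $2\eta$ and $2\sigma$. Theorem \ref{thm:upper} applies to it.
\end{proof}

\bigskip

\begin{proof}[Proof of Corollary \ref{cor:net}]
In this proof the constants $C$ depend on $l$ and $D$, but not on $c$. Put $\Lambda=M^c$, take $M$ so large that $\log M\le\Lambda$, and write $\poly$ for any quantity between $1$ and $C\Lambda^C$. Let $s_i=1+\|X_i\|_\op/\sqrt M$.

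\emph{Step 1: derivatives.} In block $i$, write $\varphi=\tanh(B_ih)$ and $q=X_i\varphi/\sqrt M$. Differentiate along a line in $(X_i,h)$ with $\|\dot X_i\|\le\sqrt M$ and $\|\dot h\|\le1$. The vectors $\varphi,\dot\varphi,\ddot\varphi$ have norm at most $C\sqrt M$, so $\|\dot q\|,\|\ddot q\|\le Cs_i\sqrt M$. The first two derivatives of $A_i\tanh(q)/M$ are therefore bounded by
$$
C\|\dot q\|_1/M\le Cs_i\qquad\mbox{and}\qquad C(\|\dot q\|^2+\|\ddot q\|_1)/M\le Cs_i^2 .
$$
By the chain rule, the Hessian of a sample loss has spectral norm at most $C\max_is_i^C/M$. Its gradient in $X_i$ is
\begin{equation}\label{eq:grad}
M^{-3/2}\,\psi\,\tanh(B_ih_{i-1})^\top\quad\mbox{for some }\psi\in\R^M\mbox{ with }\|\psi\|_\infty\le C\prod_{j>i}s_j .
\end{equation}

\emph{Step 2: an approximate subspace.} We always have $\|h_i\|_\infty\le l+1$. Since $\tanh$ is analytic in a strip, a polynomial of degree $C\log M$ approximates it within $M^{-2}$ on $[-D(l+1),D(l+1)]$ \cite[Chapter 8]{atap}. So $\tanh(B_ih_{i-1})$ is entrywise within $M^{-2}$ of a subspace of dimension at most $(C\log M)^D$ that depends only on $B_i$.

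Let $V\subset\R^n$ consist of the tuples of matrices whose rows lie in these subspaces. Then $\dim V\le M\,\poly$. Define the symmetric convex set
$$
\K=\{g:\ \|g\|_\infty\le1/\sqrt n,\ \dis(g,V)\le M^{-2}\}.
$$
By (\ref{eq:grad}), sample gradients lie in $\poly\cdot M^{-1/2}\K$ wherever $\max_is_i\le\poly$.

\emph{Step 3: a priori bounds.} With probability at least $1-1/M$, the initialization $\xi=(\xi_1,\dots,\xi_l)$ has the following properties. First, $\|\xi\|_1\le n$. Second, $\xi_i$ and $\sign(\xi_i)$ have spectral norm at most $C\sqrt M$. Third, by Chernoff's bound, for every integer $1\le b\le\sqrt M$, each row and each column of $\xi_i$ has at most $2b\sqrt M$ entries of modulus at most $b/\sqrt M$.

Suppose $y=\xi+u$ with $\|u_i\|_\infty\le b_i/\sqrt M$, for integers $1\le b_i\le\sqrt M$. Then $\|y\|_1\le2n$ and $\|u_i\|_\op\le b_i\sqrt M$. The matrix $\sign(y_i)-\sign(\xi_i)$ has absolute row and column sums at most $4b_i\sqrt M$, and this bounds its spectral norm. Hence $s_i\le Cb_i$ at every convex combination of $y$ and $\proj(y)$.

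Now consider any run from $\xi$ that evaluates sample gradients at such combinations, with total learning rate at most $MT$, where $T\ge1$. Define $b_i=\lceil CT\prod_{j>i}b_j\rceil$ for $i=l,l-1,\dots,1$, so that $b_i\le CT^C$. By (\ref{eq:grad}) and induction on the steps, $\|u_i\|_\infty\le b_i/\sqrt M$ throughout the run, provided all $b_i\le\sqrt M$. This proviso holds for the values $T=\poly$ used below if $c$ is small.

\emph{Step 4: the parameters.} Apply Step 3 to the pre-training, with $T=\Lambda$. By Step 2, $u^0=y^0-\xi\in\poly\cdot\sqrt M\,\K$. Choose $m=M\,\poly$ so that $u^0\in\sqrt m\,\K$ and $m\ge\dim V\cdot\log(5n)$, with also $m\ge\log n$. Put $\eps=\delta=1/\Lambda$ and $\eta=\eps/\sqrt m$.

The total learning rate of (\ref{eq:alg}) is $m/\eps=M\,\poly$, whatever $K$ is. Apply Step 3 to the two runs combined. All iterates, with the balls of radius $C\sqrt m$ about them, lie in a convex set $\Omega=\{\max_is_i\le\poly\}$. On $\Omega$ we may take $L=\poly/M$, and sample gradients lie in $G\K$ with $G=\poly/\sqrt M$. Note that $f\le1\le Lm$.

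Put $\mu=G/\eta=\poly$, and let $\A$ be a maximal $\nu$-separated subset of $\{g\in\mu\K:\|g\|\le1\}$. It is $\mu$-flat and does not depend on $\xi$. For small $c$ we have $\mu M^{-2}\le\nu/4$, so the projections of its elements onto $V$ are $\nu/2$-separated. Thus $|\A|\le(5/\nu)^{\dim V}\le e^m$. By maximality,
$$
\K\subset\{g\in\mu\K:\|g\|\le1\}\subset\D .
$$
Assumptions \ref{a:smooth}--\ref{a:init} follow on $\Omega$, with $\sigma=2G$. The least $K$ allowed by (\ref{eq:param}) is $\poly$, while $n/m\ge M/\poly$. For small $c$ we therefore have $n\ge C\mu^6K^8m$ and $K\le M^{1/8}$, and Theorem \ref{thm:upper} applies.
\end{proof}

\bigskip

Both lower bounds use the following setup. Let $y^0\sim\mathcal N(0,I_n)$, and write $z=x-y^0$. Since $1-2/\pi>1/4$, with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:far}
\dis(y^0,\Q)^2=\|y^0\|^2-\|y^0\|_1^2/n\ge n/4 .
\end{equation}
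Let $q_1,q_2,\dots$ be the columns of an independent Haar matrix, and let $V$ be the span of the first $d\le cm/\log(en/m)$ of them. Put $c_0=1/(2\sqrt{C_*})$. A $c_0\nu$-net of the unit sphere of $\R^d\times\{0\}$ has size at most $(3/(c_0\nu))^d$, so it is an $(m/C_*)$-dictionary, with tolerance $2c_0\nu$. By Lemma \ref{lem:flat}, with probability at least $1-e^{-cm}$ there is a $\mu_0$-flat $m$-dictionary, independent of $y^0$, with
\begin{equation}\label{eq:incl}
\{g:\ \|g\|\le1,\ \dis(g,V)\le c_0\nu\}\subset\D .
\end{equation}
Assumption \ref{a:init} then holds with $u^0=0$. Finally, fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $P$ be the orthogonal projection onto $V$, and put
$$
f(x)=c_1Ld\ \Psi\big(64\|Pz\|^2/d\big).
$$
The Hessian of $v\mapsto\Psi(64\|v\|^2)$ has spectral norm bounded by an absolute constant, so $f$ is $L$-smooth for small $c_1$. Also $f(y^0)=0$ and $\nabla f\in V$. By (\ref{eq:incl}), the problem is admissible.

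Fix $y^0$ satisfying (\ref{eq:far}) and the random seed of the algorithm. Run the algorithm against the constant function $c_1Ld$. Its queries and output are then independent of $V$, and each has $\|z\|\ge\sqrt n/4$. (This also holds for (\ref{eq:br}) with $\lambda_k\ge1$, since $y^k$ does not move.) For fixed $z\ne0$, by \cite[Lemma 2.2]{dg},
$$
\Prob\Big(\|Pz\|^2\le\frac{d}{2n}\|z\|^2\Big)\le e^{\frac d2(\frac12-\log2)}\le e^{-d/12}.
$$
So with probability at least $1-2e^{-d/24}$, all these points have $64\|Pz\|^2/d\ge2$. Then $f$ equals $c_1Ld$ near each of them, and the true run coincides with the run against the constant.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem \ref{thm:all}]
\emph{Step 1: the loss.} Let $J=\lfloor c_3Lm/\eps\rfloor\ge2$ and $r=c_2\sqrt m/J$, where first $c_2$ and then $c_3$ are chosen small. Use the setup above with $d=J$, which the hypothesis on $m$ allows. Let $S(t)=1/(1+e^{-t})$ and $B(t)=\int_{-\infty}^t\Psi$. For $v\in\R^J$, with the convention $v_0=1$, define
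$$
\Gamma(v)=\sum_{j=1}^J\big[\Psi(v_{j-1})S(v_j)-B(-v_j)\big]+B(v_J).
$$
Each partial derivative of $\Gamma$ is a sum of at most three nonnegative bounded terms, and the Hessian is tridiagonal with bounded entries. If $j$ is the first index with $v_j<1$, then $\partial_j\Gamma\ge S'(v_j)+\Psi(-v_j)\ge1/6$. If there is no such index, then $\partial_J\Gamma\ge\Psi(v_J)=1$. Hence, everywhere,
\begin{equation}\label{eq:chain}
\tfrac16\le\|\nabla\Gamma\|\le C\sqrt J,\qquad\|\nabla^2\Gamma\|_\op\le C,\qquad\Gamma(v)\le J+|v_J| .
\end{equation}
Now put $v_j=\la q_j,z\ra/r$ and $\omega=\sqrt{1+\|z\|^2/n}-1$, and define
$$
f(x)=F(\omega,v):=\eps\,\Psi\big(20\,\omega-\Gamma(v)/J\big).
$$
Then $f\ge0$ and $f(y^0)=0$. We have $\|\nabla\omega\|\le n^{-1/2}$, $\|\nabla^2\omega\|_\op\le1/n$ and $Jr^2\le n$. So (\ref{eq:chain}) gives
$$
\|\nabla^2f\|_\op\le\frac{C\eps}{Jr^2}=\frac{C\eps J}{c_2^2m}\le L .
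$$
The gradient of $f$ is a multiple of
$$
20\nabla\omega-\frac1{Jr}\sum_j\partial_j\Gamma\,q_j .
$$
The second term lies in $V$ and has norm at least $1/(6c_2\sqrt m)$. The first has norm at most $20/\sqrt n$. For small $c_2$ it follows that $\dis(\nabla f,V)\le c_0\nu\|\nabla f\|$. By (\ref{eq:incl}), Assumption \ref{a:dict} holds with $\eta=0$.

\emph{Step 2: the oracle.} Let $f^{[j]}(x)=F(\omega,v_1,\dots,v_j,0,\dots,0)$ for $0\le j\le J$, and let $f^{[J+1]}=f$. At a query $x$, let $j=j(x)$ be the largest index in $\{0,\dots,J\}$ with $|v_j|>1/4$. Since $\Psi$ and $B$ vanish on $(-\infty,1/2]$, we have $f=f^{[j+1]}$ near $x$. The oracle draws a fresh Bernoulli variable $b$ of mean $p$ and returns the value and derivatives at $x$ of
$$
f^{[j]}+\frac bp\big(f^{[j+1]}-f^{[j]}\big).
$$
This is unbiased. The gradient noise is $(b/p-1)\Delta$, where $\Delta=\nabla f^{[j+1]}(x)-\nabla f^{[j]}(x)$.

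If $j=J$, then $\Delta=0$. Otherwise $|v_{j+1}|\le1/4$, and we use the bounds
$$
|\partial_\omega F|\le C\eps,\qquad|\partial_{v_{j+1}}F|\le C\eps/J,\qquad\|\nabla_v^2F\|_\op\le C\eps/J .
$$
They show that $\Delta$ is a vector of $V$ of norm at most $C\eps/(Jr)\le C\eps/\sqrt m$, plus a multiple of $\nabla\omega$ of norm at most $C\nu\eps/\sqrt m$. By (\ref{eq:incl}), $\Delta\in(C_4\eps/\sqrt m)\D$ for an absolute constant $C_4$. Since $\E(b/p-1)^2=1/p-1$, Assumption \ref{a:noise} holds if
$$
\frac1p=1+\frac{m\sigma^2}{C_4^2\eps^2}.
$$
The problem is thus admissible, and $J/p\ge cK_*$. It suffices to treat algorithms that make $K\le\min\{K_*,J/(20p)\}$ queries.

\emph{Step 3: an idealized run.} Denote the queries by $x_1,\dots,x_K$ and the output by $x_{K+1}$, and put $z_i=x_i-y^0$. Let $b_1,\dots,b_K$ be the coins, and let $l_i=b_1+\dots+b_i$. Consider the following idealized oracle.
\begin{itemize}
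\item If $\|z_i\|\ge\sqrt n/2$, it answers with the constant function $\eps$.
\item Otherwise it answers as in Step 2, except that it computes $j(x_i)$ as if $v_j=0$ for all $j>l_{i-1}$.
\end{itemize}
Its $i$-th answer involves only the vectors $q_j$ with $j\le l_i$.

Fix $y^0$, the coins and the seed of the algorithm. In the idealized run, $x_i$ is a function of the $q_j$ with $j\le l_{i-1}$. Given these, each later $q_j$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. Hence the bound
\begin{equation}\label{eq:hidden}
|v_j(x_i)|\le\frac{\|z_i\|}{2\sqrt n}\qquad\mbox{for all }i\le K+1\mbox{ and }l_{i-1}<j\le J
\end{equation}
fails with probability at most $2(K+1)Je^{-r^2/16}$. This is at most $1/50$, because $r^2=c_2^2m/J^2$, $J\le K_*$ and $m\ge CK_*^2\log n$. By Markov's inequality, $\Prob(l_K\ge J)\le Kp/J\le1/20$. So (\ref{eq:far}), (\ref{eq:incl}), (\ref{eq:hidden}) and $l_K<J$ hold together with probability at least $9/10$.

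\emph{Step 4: the two runs agree.} Assume these four events, and put $t=\|z_i\|/\sqrt n$. If $t<1/2$, then (\ref{eq:hidden}) shows that the idealized oracle computes $j(x_i)$ correctly. If $t\ge1/2$, then $\omega\ge0.23\,t$ by convexity, and $|v_J|\le t/2$. By (\ref{eq:chain}),
$$
20\,\omega-\Gamma(v)/J\ge4.6\,t-1-t/2>1 .
$$
The same bound holds after trailing coordinates of $v$ are set to zero. So $f$ and all $f^{[j]}$ equal $\eps$ near $x_i$, and the true oracle also answers with that constant.

By induction on $i$, the true and idealized runs coincide. The output lies in $\Q$, so it has $t\ge1/2$ by (\ref{eq:far}). Therefore $f(x_{K+1})=\eps$, which completes the proof.
\end{proof}

\end{document}
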